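# The Exact Learning Curve of Matrix Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix-valued time series is often short compared with the size of its observations. The bilinear autoregression $X_t=AX_{t-1}B'+E_t$ reduces the number of parameters, but it has not been known exactly how much can be forecast from a series of given length. We answer this question for large Gaussian $m\times n$ matrices. Let $\lambda$ be the length $T$ times the average signal-to-noise ratio per series. Under an unknown Kronecker product error covariance, the largest fraction of the predictable variation that a forecast can be guaranteed to capture converges to
$$\frac{(\lambda^2-1)_+^2}{\lambda^2(\lambda+m/n)(\lambda+n/m)}.$$
The length may diverge arbitrarily slowly, and one singular value decomposition attains the limit. For standardized series the transition is exact even at a fixed length. For every $T$ above an absolute constant, and with population coefficient of determination $R^2$, useful forecasts can be guaranteed if and only if $(T-1)R^2>1$. They can then be computed in polynomial time.

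## 1 Introduction

Data that arrive as a matrix at each time point, such as economic indicators by country, are now a standard object of time series analysis. They are usually described either by (i) factor models (Wang et al., 2019) or by (ii) bilinear autoregressions (Hoff, 2015; Chen et al., 2021). This paper concerns the MAR(1) model of Chen, Xiao and Yang,
$$X_t=AX_{t-1}B'+E_t, \tag{1}$$
for $m\times n$ observations $X_1,\dots,X_T$.

Chen et al. (2021) proved central limit theorems and compared efficiencies with $m$ and $n$ fixed. They noted that their results leave the role of the dimensions implicit, and they expected larger matrices to need longer series. Later work gives rates in growing dimension, for least squares (Li and Xiao, 2021), for banded or sparse coefficients (Jiang et al., 2024), and for general regularized estimators (Xu et al., 2026). Franks et al. (2021) obtained nearly optimal rates for Kronecker product covariances from independent data. These results bound the order of the error. They do not determine the length at which fitting (1) starts to pay, or how much it pays afterwards.

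We determine both. The first main result is the exact asymptotic minimax risk of forecasting and of estimation when the error covariance is an unknown Kronecker product. It requires neither sparsity nor any relation between $T$ and the dimensions. With the signal per series held fixed, the dimensions enter the answer only through $m/n$. The second main result locates the transition exactly for fixed $T$, when the data have been standardized. Its positive half holds for all coefficient matrices.

The limiting curve is familiar from a different problem, a rank-one matrix observed in independent Gaussian noise. There the spectral transition is due to Baik et al. (2005) and Benaych-Georges and Nadakuditi (2012), the optimal shrinkage to Shabalin and Nobel (2013) and Gavish and Donoho (2017), and the Bayes risk to Miolane (2017). Those results do not apply here. Our noise matrix has $m^2n^2$ entries built from only $Tmn$ variables, and each observation is both a response and a regressor.

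Several of our tools have earlier sources.

- Norms of sums of Kronecker products with independent random factors were studied by Haagerup and Thorbjørnsen (1999), Belinschi and Capitaine (2022) and Bordenave and Collins (2023). We need dependent factors, and count diagrams in the manner of Feldheim and Sodin (2010).
- Our statistic for fixed $T$ combines free Wick products (Bożejko et al., 1997) with the path expansions used for block models (Massoulié, 2014; Bordenave et al., 2018). The use of a convex program to remove localized errors follows Guédon and Vershynin (2016).
- Our lower bounds adapt the area argument of Deshpande and Montanari (2014) and the second moment method (Mossel et al., 2015; Perry et al., 2018).

Section 2 defines the signal strength, and Section 3 describes the procedures. Section 4 states the theorems, and Section 5 concludes. The Appendix contains the proofs.

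## 2 The Model and Its Signal Strength

Write $x_t=\mathrm{vec}(X_t)$ and $\Phi=B\otimes A$. The vectors $\mathrm{vec}(E_t)$ are independent $N(0,\Sigma)$, and the process is causal and stationary. In all limits $m,n\to\infty$ and $m/n\to\gamma\in(0,\infty)$.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The trace divided by the dimension is $\tau$. Let $\mathcal M_m$ be the space of $m\times m$ matrices with the trace inner product, and let $A\circ B$ be the rank-one map $C\mapsto\langle B,C\rangle A$. The rearrangement $\mathcal G$ of Van Loan and Pitsianis (1993) is the linear isometry from $mn\times mn$ matrices to maps $\mathcal M_n\to\mathcal M_m$ with $\mathcal G(B\otimes A)=A\circ B$. It sends $\mathrm{vec}(P)\mathrm{vec}(Q)'$ to the map $C\mapsto PCQ'$.

We consider two settings. The first has the structured covariance of Chen et al. (2021).

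**Condition K.** $\Sigma=\Sigma_c\otimes\Sigma_r$ is unknown, with eigenvalues in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge1$.

Under this condition write
$$\tilde\Phi=\Sigma^{-1/2}\Phi\Sigma^{1/2}=r\sqrt{mn}\;b\otimes a,\qquad \|a\|_F=\|b\|_F=1,\quad r\ge0 .$$
When $\|\tilde\Phi\|$ is small, $r^2$ is to first order the signal-to-noise ratio per whitened series. The normalized risks of an estimator and of a forecast are
$$\mathrm{Est}(\hat\Phi)=\frac T{mn}\,\mathbb E\|\Sigma^{-1/2}(\hat\Phi-\Phi)\Sigma^{1/2}\|_F^2,$$
$$\mathrm{For}(\hat x)=\frac T{mn}\Big\{\mathbb E\|\Sigma^{-1/2}(x_{T+1}-\hat x)\|^2-mn\Big\}.$$
If $\|\tilde\Phi\|\to0$ and $Tr^2\to\lambda$, the zero forecast has limiting risk $\lambda$. The oracle forecast $\Phi x_T$ has risk zero.

**Condition S.** $\mathrm{Cov}(x_t)=I$ and $\|\Phi\|<1$, so that $\Sigma=I-\Phi\Phi'$.

Any MAR(1) whose marginal covariance is a known Kronecker product can be standardized in this way. Here we write $\Phi=R\sqrt{mn}\;b\otimes a$, and $R^2$ is exactly the fraction of variance explained by the oracle forecast. White noise is the case $R=0$.

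Both lower bounds use one prior. Let $\bar A$ be uniform on $\{\|\bar A\|_F^2=m\}$, conditioned on $\|\bar A\|\le3$, and let $\bar B$ be an independent $n\times n$ analogue. We denote by $\Pi_r$ the law of $\Phi=r\bar B\otimes\bar A$.

## 3 Estimation and Forecasting

### 3.1 Shrunken projection

The projection method of Chen et al. (2021) starts from an unrestricted vector autoregression, so it needs $T>mn$. Under Condition K we whiten the rows and columns separately instead. Put $N=T-3$ and
$$\hat\Sigma_r=\frac1{Nn}\sum_{t\le N}X_tX_t',\qquad \hat\Sigma_c\propto\sum_{t\le N}X_t'X_t,\quad\tau(\hat\Sigma_c)=1,\qquad \hat\Sigma=\hat\Sigma_c\otimes\hat\Sigma_r .$$
With $\hat Z_t=(mn)^{-1/4}\hat\Sigma_r^{-1/2}X_t\hat\Sigma_c^{-1/2}$, let $\hat\sigma$, $\hat a$, $\hat b$ be the leading singular value and vectors of
$$\hat S:\ C\mapsto N^{-1/2}\sum_{t\le N}\hat Z_{t+1}C\hat Z_t' .$$
Define
$$\psi(\sigma)=\sigma^{-1}\{(\sigma^2-m/n-n/m)^2-4\}^{1/2}$$
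for $\sigma>\sqrt{m/n}+\sqrt{n/m}$, and $\psi(\sigma)=0$ otherwise. Let $\hat\Psi$ be $\sqrt{mn/N}\,\psi(\hat\sigma)\,\hat b\otimes\hat a$ with its singular values capped at one. Set
$$\hat\Phi=\hat\Sigma^{1/2}\hat\Psi\hat\Sigma^{-1/2},\qquad \hat x=\hat\Phi x_T. \tag{2}$$
As a safeguard, set $\hat\Phi=0$ if $\hat\Sigma$ has an eigenvalue outside $[1/(2\kappa),2\kappa]$. The estimator does not use $r$, and it depends only on $X_1,\dots,X_{T-2}$.

### 3.2 Wick words

For fixed $T$ we use products of observations. Assume Condition S, and put $N=T-1$ and $Z_t=(mn)^{-1/4}X_t$.

Let $w=(t_1,\dots,t_\ell)$ with $\ell$ odd, and consider $Z_{t_1}Z_{t_2}'Z_{t_3}\cdots Z_{t_\ell}$. Given a set $\mu$ of disjoint pairs of neighboring factors, replace each pair by its expectation under white noise and multiply by $(-1)^{|\mu|}$. The sum over $\mu$ is the *Wick word* $W_w$. For example, if $m=n$,
$$W_{(s,t,u)}=Z_sZ_t'Z_u-1\{s=t\}Z_u-1\{t=u\}Z_s .$$
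Let $w+1$ be $w$ with every time increased by one, and define
$$M(C)=\sum_{w\in\{1,\dots,N\}^\ell}W_{w+1}CW_w' .$$
Heuristically, the pairs $(W_w,W_{w+1})$ act as $N^\ell$ observations with squared correlation $R^{2\ell}$. This replaces $NR^2$ by $(NR^2)^\ell$.

Let $\check\Psi$ be a solution, and $Q$ the value, of the semidefinite program
$$\max\big\{\langle\mathcal G(\Psi),M\rangle:\ \|\mathcal G(\Psi)\|_*\le1,\ \|\Psi\|\le K_0/\sqrt{mn}\big\}. \tag{3}$$
Our first candidate forecast $F_0$ is given by $\mathrm{vec}(F_0)=\sqrt{mn}\,\check\Psi x_T$.

Some models have dependence that is already visible in products of two observations. For these we use
$$\hat\eta^2=\sum_{h=1}^N\Big\{\frac{\|X_{h+1}X_1'\|_F^2-m^2n}{mn^2}+\frac{\|X_{h+1}'X_1\|_F^2-mn^2}{m^2n}\Big\},$$
$$F_1=\sum_{h=1}^N\Big\{\frac1nX_TX_{T-h}'X_{T+1-h}+\frac1mX_{T+1-h}X_{T-h}'X_T\Big\}.$$

The forecast is $\hat X=c_0F_0$ if $\hat\eta^2\le\eta_0^2/2$, and $\hat X=c_0F_1$ otherwise. The accompanying test rejects white noise if $\hat\eta^2>\eta_0^2/2$ or $Q\ge(NR_*)^\ell/2$, where $R_*$ is a lower bound for $R$ under the alternative. The constants $\ell,K_0,\eta_0,c_0$ do not grow with $m$ and $n$, so both procedures run in polynomial time.

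## 4 Asymptotics, Efficiency and a White Noise Test

### 4.1 The learning curve

Define
$$q_A(\lambda)=\frac{(\lambda^2-1)_+}{\lambda(\lambda+\gamma)},\qquad q_B(\lambda)=\frac{(\lambda^2-1)_+}{\lambda(\lambda+1/\gamma)},\qquad \mathcal L(\lambda)=\lambda\{1-q_A(\lambda)q_B(\lambda)\}.$$
Thus $\mathcal L(\lambda)=\lambda$ for $0\le\lambda\le1$, and for $\lambda>1$
$$\mathcal L(\lambda)=\frac{\gamma\lambda+1}{\lambda+\gamma}+\frac{\lambda+\gamma}{\gamma\lambda+1}-\frac1\lambda .$$
Differentiation shows that $\mathcal L$ increases to $\gamma+1/\gamma$.

**Theorem 1.** *Assume Condition K. Let $T\to\infty$ at any rate, with $\|\tilde\Phi\|\to0$ and $Tr^2\to\lambda<\infty$. Then the procedures (2) satisfy*
$$\limsup\mathrm{Est}(\hat\Phi)\le\mathcal L(\lambda),\qquad\limsup\mathrm{For}(\hat x)\le\mathcal L(\lambda).$$
*If $\lambda>1$, then $\langle\hat a,a\rangle^2\to q_A(\lambda)$ and $\langle\hat b,b\rangle^2\to q_B(\lambda)$ in probability.*

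No procedure has a smaller worst-case risk, whatever its computational cost.

**Theorem 2.** *Let $T\to\infty$ at any rate, and let $\rho_T\to0$ with $\sqrt T\rho_T\to\infty$. For $\lambda>0$, let $\Theta(\lambda)$ consist of the models satisfying Condition K with $Tr^2\le\lambda$ and $\|\tilde\Phi\|\le\rho_T$. Then*
$$\lim\ \inf_{\hat x}\sup_{\Theta(\lambda)}\mathrm{For}(\hat x)=\lim\ \inf_{\hat\Phi}\sup_{\Theta(\lambda)}\mathrm{Est}(\hat\Phi)=\mathcal L(\lambda),$$
*where the infima are over all measurable functions of $X_1,\dots,X_T$. The Bayes risks under $\Pi_{\sqrt{\lambda/T}}$, with $\Sigma=I$ known, have the same limit.*

**Remarks.** For square matrices the attainable fraction of the predictable variation is $(1-1/\lambda)_+^2$. If $r^2=0.01$, the formula gives no gain up to $T=100$, half of the oracle gain at $T\approx341$, and nine tenths at $T\approx1949$.

As $\lambda\to\infty$, the unnormalized risk $\mathcal L(\lambda)mn/T$ approaches the classical parameter count $(m^2+n^2)/T$. Not knowing $\Sigma$ has no first-order cost anywhere on the curve.

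The shrinkage matters. By (12) below, the unshrunk and uncapped estimator has limiting loss $\gamma+1/\gamma+3/\lambda$ when $\lambda>1$. For square matrices this is worse than the zero estimator until $\lambda=3$.

### 4.2 Series of fixed length

The next results allow signals that do not vanish.

**Theorem 3.** *Fix $T$ and $R_*\in(0,1)$ with $(T-1)R_*^2>1$. There are $\ell,K_0,\eta_0,c_0$ and $c>0$, depending only on $(T,R_*,\gamma)$, with the following properties. The size of the test of Section 3.2 tends to zero. Uniformly over all models satisfying Condition S with $R\ge R_*$, its power tends to one, and for large $m,n$*
$$\mathbb E\|X_{T+1}-\hat X\|_F^2\le(1-c)\,mn .$$

**Theorem 4.** *There are absolute constants $R_0,C>0$ such that the following holds for all $m,n,T\ge2$. Assume Condition S and $\Phi\sim\Pi_R$, where $R\le R_0$ and $\lambda:=(T-1)R^2\le1$. Then every forecast satisfies*
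$$\mathbb E\|X_{T+1}-\hat X\|_F^2\ge mn-C\min\{(1-\lambda)^{-2},\,(m+n)\log(mn)\}.$$
*The two error probabilities of any test of white noise sum to at least $(1-\lambda)/C$.*

For $\lambda<1$, the total gain over all $mn$ series is therefore bounded. Taking $T_0=1+R_0^{-2}$ in the two theorems gives the threshold, including the critical case.

**Corollary 5.** *There is an absolute constant $T_0$ with the following property. For fixed $T\ge T_0$ and $R\in(0,1)$,*
$$\limsup\ \inf_{\hat X}\ \sup\ \frac{\mathbb E\|X_{T+1}-\hat X\|_F^2}{mn}<1\quad\Longleftrightarrow\quad(T-1)R^2>1,$$
*where the supremum is over models satisfying Condition S with the given $R$.*

## 5 Conclusion

In the settings studied here, a large matrix autoregression becomes useful when the length of the series times the signal per series exceeds one. Enlarging the matrices does not move this point. For diverging $T$, the optimal risk beyond it is an explicit rational function.

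The results have limits. All of them assume Gaussian errors and comparable dimensions. Theorems 1 and 2 concern the local regime in which $Tr^2$ stays bounded. For fixed $T$ we assume a known marginal covariance, and we determine the threshold but not the risk above it. We have not evaluated $T_0$, and we do not know whether the converse in Corollary 5 holds for smaller $T$.

# Appendix: Proofs of the Theorems

Constants $C$ never depend on $m$ or $n$. They depend on a word length only when this is shown by a subscript. "Whp" means with probability tending to one. Uniform statements are proved along arbitrary sequences of models.

### A.1 Basics

Assume Condition S, allowing white noise, and rescale so that $\|A\|,\|B\|\le1$. Put $A_h=A^h$ and $A_{-h}=(A^h)'$ for $h\ge0$, and define $B_h$ likewise. The *letters* $Z_t=(mn)^{-1/4}X_t$ satisfy
$$\mathbb E\,Z_s(i,j)Z_t(k,l)=(mn)^{-1/2}A_{s-t}(i,k)B_{s-t}(j,l).$$

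Consider the trace of a product in which letters and transposed letters alternate, possibly with deterministic matrices inserted between them. Draw it as a polygon whose sides are the letters and whose corners are alternately row corners and column corners. A pairing of the letters of several polygons glues their sides, row corner to row corner.

A *vertex* is a class of identified corners, and its *degree* is the number of corners in it. A vertex of degree one is a corner whose two sides are paired with each other. The *lag* of a pair is the difference of its two times. By Wick's formula, a product of traces with $2L$ letters has expectation
$$\sum_{\text{pairings}}(mn)^{-L/2}\prod_{\text{vertices }v}\mathrm{tr}_v . \tag{4}$$
At a row vertex, $\mathrm{tr}_v$ is the trace of a product containing one $A_{\pm h}$ for each incident pair of lag $h$, together with the inserted matrices or their transposes. Column vertices have $B_{\pm h}$ instead. Write $\tau_v$ for the normalized trace and $V$ for the number of vertices. We use three facts.

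**(W1)** To *contract* a pair is to replace the product of its two Gaussian entries by their covariance. Declare some pairs forbidden, and sum over all sets $\mu$ of disjoint forbidden pairs, contracting $\mu$ with sign $(-1)^{|\mu|}$. The expectation of this sum is (4) restricted to pairings with no forbidden pair. This is inclusion–exclusion.

**(W2)** Take one trace with a fixed number of letters and insertions of bounded spectral norm, with or without forbidden pairs. After division by $n$, it equals the contribution of the pairings whose glued graph is a tree, plus $O_P(1/n)$. Indeed, $V\le L+1$ with equality only for trees. The variance involves only connected gluings of two polygons, and by Euler's formula these have no more vertices than pairs.

**(W3)** Take $f\le2$ polygons with $s$ sides in total, and allow sides to be glued in either direction. For every integer $x\ge s$, at most $C^sx^{f+g}$ gluings have $V=s/2-g$. To see this, let $Y$ be a symmetric Gaussian $x\times x$ matrix with $\mathbb EY_{ij}Y_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Wick's formula gives
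$$\sum_{\text{gluings}}x^V=\mathbb E\prod_i\mathrm{tr}\,Y^{s_i}\le x^f\,\mathbb E\|Y\|^s\le x^f(C\sqrt x)^s .$$

### A.2 Two lemmas on ladders

Let $G_t(C)=Z_{t+1}CZ_t'$. Consider positions $i+1,\dots,j$. Position $p$ has a label $t_p\in\{1,\dots,N\}$, and it carries $G_{t_p}$ if $p$ is odd and the adjoint $G_{t_p}^*$ if $p$ is even. Its *upper* letter is $Z_{t_p+1}$ and its *lower* letter is $Z_{t_p}$.

A *rung* is the pair of letters at one position. A *rail* is a pair of upper letters, or of lower letters, at consecutive positions. Compose the maps in order, apply the signed contraction sum of (W1) with all rungs and rails forbidden, and sum over the labels. Call the result $\Delta_{i,j}$, with $\Delta_{i,i}=I$. The contractions use the true covariance.

Put $\alpha_h=\|A_h\|_F/\sqrt m$, $\beta_h=\|B_h\|_F/\sqrt n$ and
$$\eta^2=\sum_{h=1}^N\{\tau(B_h)^2\alpha_h^2+\tau(A_h)^2\beta_h^2\}.$$
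For $h\ne0$ we have $\alpha_h\beta_h\le\alpha_1\beta_1=R$.

**Lemma 6.** *Let $k=\lceil\log(mn)\rceil$. For each fixed $p\ge1$ and all large $m,n$,*
$$\big(\mathbb E\|\Delta_{i,i+p}\|^{2k}\big)^{1/2k}\le Cp^{10}\theta^p$$
*in each of the following cases.*

*(i) The letters are white noise and $\theta=\sqrt N$. The upper letters may be replaced by $Z_{t_p+d}$ for any integer $d$, and the bound is uniform in $N$ and $d$.*

*(ii) $N$ is fixed, $R\ge R_*$, $NR_*^2>1$, $\eta\le\eta_1$ and $\theta=\vartheta NR$. Here $\eta_1>0$, $\vartheta<1$ and $C$ depend only on $(N,R_*,\gamma)$.*

*Proof.* Write $\Delta=\Delta_{i,i+p}$. The map $C\mapsto PCQ'$ has trace $\mathrm{tr}P\cdot\mathrm{tr}Q$. Hence $\mathrm{tr}(\Delta\Delta^*)^k$ is represented by an upper and a lower polygon, each with $L=2kp$ sides in $2k$ blocks. By (W1), its expectation is a sum over labels and over pairings that contain no rung and no rail. Put $g=L-V$. Euler's formula gives $g\ge-2$.

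*Step 1: counting pairings.* There are $4k$ corners between blocks, and only these can be vertices of degree one. Call a vertex *regular* if it has degree two and contains none of them. Call the other vertices, and their corners, *special*.

Since $\sum_v(\deg v-2)=2g$, the vertices of degree at least three contain at most $3(2g+4k)$ corners. The remaining special vertices contain at most $8k$. So the number $s$ of special corners satisfies
$$s\le20k+6g .$$

Cut the polygons at the special corners into $s$ arcs. At a regular vertex, two consecutive sides are glued to two consecutive sides. The pairing therefore glues whole arcs to whole arcs. No arc is glued to itself, since this would fix a side or create a vertex of degree one inside the arc. We obtain $s/2$ *ribbons*, each a chain of pairs joined by regular vertices, with $L-s/2$ regular vertices in all.

Shrinking each arc to one side gives a gluing with $s$ sides and $s/2-g$ vertices. This gluing and the set of special corners determine the pairing. Now $\binom{2L}s\le p^s(1+1/p)^{2L}\le p^se^{4k}$. By (W3) with $x=2L$, the number of pairings with given $(g,s)$ is at most
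$$e^{4k}(Cp)^s(2L)^{2+g}. \tag{5}$$

*Step 2: dimensions.* Row and column vertices alternate along a ribbon, so their total numbers differ by at most $3s/2$. A pairing thus contributes at most
$$C^s(mn)^{-g/2}\sum_{\text{labels}}\prod_v|\tau_v| . \tag{6}$$

*Step 3: labels.* Join two positions whenever a letter of one is paired with a letter of the other. Each position has two letters and rungs are excluded, so this graph consists of cycles of length at least two, with $L$ edges in all. Attach to each edge a nonnegative $N\times N$ matrix indexed by its two labels. Since $|\mathrm{tr}(M_1\cdots M_c)|\le\prod_i\|M_i\|_F$ for $c\ge2$,
$$\sum_{\text{labels}}\ \prod_{\text{edges}}(\text{entry})\le\prod_{\text{edges}}(\text{Frobenius norm}). \tag{7}$$

In case (i), $\prod_v\tau_v$ is the indicator that all lags vanish. The matrix $1\{\text{lag}=0\}$ has squared Frobenius norm at most $N$. So the sum in (6) is at most $\theta^L$.

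In case (ii), each edge has at least $N-1$ choices of labels with lag zero. Both $1\{\text{lag}=0\}$ and $R\,1\{\text{lag}\ne0\}$ therefore have Frobenius norm at most $\vartheta_0NR$, where
$$\vartheta_0=\max\big\{(NR_*^2)^{-1/2},\ \sqrt{N^2-N+1}/N\big\}<1 .$$
Choose $\varepsilon\in(0,1)$ with $\vartheta:=(1+\varepsilon)\vartheta_0<1$, and put $\eta_1=\varepsilon^2R_*$.

Call a regular vertex a *switch* if exactly one of its two lags is zero. We distribute the factors $|\tau_v|$ among the pairs of nonzero lag, as follows for row vertices and symmetrically for column vertices.

- A regular vertex with nonzero lags $h,h'$ has $|\tau_v|\le\alpha_h\alpha_{h'}$. Give one factor to each pair.
- A switch with nonzero lag $h$ has $|\tau_v|=|\tau(A_h)|\le\alpha_h$. Give $|\tau(A_h)|$ to that pair.
- At every other vertex use $|\tau_v|\le1$.

A pair of nonzero lag with two regular ends receives at most $R$. It receives at most $\eta\le\varepsilon^2R$ if either end is a switch. At most $s$ pairs have a special end. Each of them receives at most $1\le R/R_*$, and together they meet at most $s$ switches. If there are $\nu$ switches, it follows that
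$$\prod_v|\tau_v|\le(\varepsilon R_*)^{-s}\,\varepsilon^\nu R^{\#\{\text{nonzero lags}\}} .$$
Fix the pattern of zero and nonzero lags and apply (7). The sum of $\varepsilon^\nu$ over patterns is $2^{s/2}(1+\varepsilon)^{L-s/2}$. So the sum in (6) is at most $C^s\theta^L$.

*Step 4: summation.* Combining the bounds and summing over $s$ gives
$$\mathbb E\,\mathrm{tr}(\Delta\Delta^*)^k\le2e^{4k}(Cp)^{20k}\theta^L(2L)^2\sum_{g\ge-2}\Big(\frac{2L(Cp)^6}{\sqrt{mn}}\Big)^g\le4mn\,e^{4k}(Cp)^{20k}\theta^L$$
for large $m,n$. Take the $2k$-th root. ∎

**Lemma 7.** *In either case of Lemma 6, let $p\ge1$, and let $e,e'$ be deterministic matrices of Frobenius norm one. Then $N^{-p/2}\langle e,\Delta_{i,i+p}e'\rangle\to0$ in probability.*

*Proof.* The inner product is one polygon with $2p$ sides and two insertions, in which every neighboring pair is forbidden. Each pairing in its second moment therefore has $2p$ pairs and $V\le2p$. A vertex containing an insertion has $|\mathrm{tr}_v|\le C\sqrt n$ by Cauchy–Schwarz. So each term of (4) is at most $C_pn^{-1/2}$. In case (i), (7) shows that at most $N^p$ labelings contribute to a given pairing. In case (ii), $N$ is fixed. ∎

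### A.3 Proof of Theorem 1

Normalize $\tau(\Sigma_c)=1$. Write $\rho=\|\tilde\Phi\|$, $\tilde\Phi=\tilde B\otimes\tilde A$ and $Y_t=(mn)^{-1/4}\Sigma_r^{-1/2}E_t\Sigma_c^{-1/2}$. The exactly whitened and scaled observations are
$$\tilde Z_t=\sum_{i\ge0}\tilde A^iY_{t-i}(\tilde B^i)' . \tag{8}$$
Let $\tilde S$ and $S$ be defined like $\hat S$, with $\tilde Z_t$ and $Y_t$ respectively in place of $\hat Z_t$.

*Step 1: reduction to white noise.* Substitute (8) into both factors of $\tilde S$. The term $(i,j)=(0,0)$ is $S$. After centering, term $(i,j)$ is a white noise ladder of length one with offset $d=1-i+j$, divided by $\sqrt N$ and composed with maps whose norms multiply to at most $\rho^{i+j}$. By Lemma 6(i), its spectral norm is at most $C\rho^{i+j}$ in $L^4$.

The mean of $\tilde S$ is $\sqrt{N/(mn)}\sum_{j\ge0}\mathcal G(\tilde\Phi^{j+1}\tilde\Phi'^j)$. Its first term is $\sqrt N r\,a\circ b$, and term $j$ has norm at most $\sqrt Nr\rho^{2j}$. Hence $\mathbb E\|\tilde S\|^4=O(1)$ and $\tilde S=S+\sqrt\lambda\,a\circ b+o_P(1)$ in spectral norm.

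Next, $\Sigma_r^{-1/2}\hat\Sigma_r\Sigma_r^{-1/2}$ is the Gram matrix of the rows of $(m/n)^{1/4}N^{-1/2}[\tilde Z_t\Sigma_c^{1/2}]_{t\le N}$. The part $i=0$ of (8) has Gram matrix $I+o_P(1)$, by Bernstein's inequality and a net argument, since $m/(Nn)\to0$. Part $i\ge1$ has expected norm at most $C\rho^i$. So $\|\hat\Sigma_r-\Sigma_r\|=o_P(1)$, and likewise for $\hat\Sigma_c$. It follows that
$$\hat S=S+\sqrt\lambda\,a\circ b+o_P(1). \tag{9}$$

*Step 2: the resolvent of the noise.* On $\mathcal M_m\oplus\mathcal M_n$ put
$$H=\begin{pmatrix}0&S\\S^*&0\end{pmatrix},\qquad\Lambda=\begin{pmatrix}n/m&0\\0&m/n\end{pmatrix},\qquad P(z)=I-zH+z^2\Lambda .$$
Near zero, $P(z)^{-1}=\sum_pz^pU_p$, where $U_0=I$, $U_1=H$ and $U_{p+1}=HU_p-\Lambda U_{p-1}$.

Consider the ladders built from $Y_t$. A contracted rung vanishes, and a contracted rail forces two labels to be equal. The contracted rails thus split the positions into intervals with one label each, and the sum over labels factorizes. Divide the factor for each interval by $N^{\text{length}/2}$.

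- An interval of length one gives $S$ or $S^*$.
- An interval of length two has its upper rail, its lower rail or both contracted. We have $N^{-1}\sum Y_tY_t'=\sqrt{n/m}\,I+o_P(1)$, and similarly for $Y_t'Y_t$. The three terms sum to the relevant block of $-\Lambda-\Lambda+\Lambda+o_P(1)$.
- A longer interval gives $O_P(N\cdot N^{-3/2})=o_P(1)$.

This reproduces the recursion for $U_p$. Up to $o_P(1)$, the two nonzero blocks of $U_p$ are therefore $N^{-p/2}\Delta_{0,p}$ and $N^{-p/2}\Delta_{1,p+1}$. By Lemmas 6 and 7, for each fixed $p\ge1$,
$$\|U_p\|\le Cp^{10}\ \text{whp},\qquad\langle e,U_pe'\rangle=o_P(1)\quad(e,e'\in\{a,b\}). \tag{10}$$

The singular value decomposition of $S$ splits $P(z)$ into $2\times2$ blocks, one for each singular value $\sigma$, and scalar blocks $1+z^2\min(m/n,n/m)$. Let $\mathcal S$ be the set of $\sigma\ge0$ whose block, at aspect ratio $\gamma$, satisfies $\|U_p\|\le2Cp^{10}$ for all $p\ge1$. This set is compact, and the inverses of its blocks are uniformly bounded on each disc $|z|\le z_1<1$.

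By (10) and compactness, whp all singular values of $S$ lie in any given neighborhood of $\mathcal S$. So whp $P(z)^{-1}$ is analytic and bounded on each such disc. The second part of (10) now gives
$$\langle e,P(z)^{-1}e'\rangle\to\langle e,e'\rangle\qquad(e,e'\in\{a,b\}) \tag{11}$$
in probability, locally uniformly in $|z|<1$. The derivatives converge as well.

*Step 3: the leading singular vectors.* By (9), we may include the $o_P(1)$ error in $S$ without affecting (11). The equation
$$\sigma^2=z^{-2}+m/n+n/m+z^2$$
pairs each $z\in(0,1)$ with one $\sigma>\sqrt{m/n}+\sqrt{n/m}$. Such a $\sigma$ is a singular value of $\hat S$ exactly when
$$P(z)-z\sqrt\lambda\,(a\circ b+b\circ a)$$
is singular. By (11), the ratio of its determinant to that of $P(z)$ converges locally uniformly to $1-\lambda z^2$. If $\lambda\le1$, this gives $\psi(\hat\sigma)\to0$. If $\lambda>1$, the value of $z$ belonging to $\hat\sigma$ tends to $\lambda^{-1/2}$.

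In the second case there is a null vector $w=(c_1\hat a,c_2\hat b)$ with $c_1/c_2=\{(1+z^2m/n)/(1+z^2n/m)\}^{1/2}$. By (11) it can be scaled so that $w=P(z)^{-1}(a+b)+o_P(1)$. Then
$$c_1\langle\hat a,a\rangle\to1,\qquad c_2\langle\hat b,b\rangle\to1,\qquad\langle w,Pw\rangle\to2,\qquad\langle w,\partial_zP\,w\rangle\to0 .$$
Since $P-z\,\partial_zP=I-z^2\Lambda$, we get $(1-z^2/\gamma)c_1^2+(1-z^2\gamma)c_2^2\to2$. Solving gives $c_1^2\to1/q_A$ and $c_2^2\to1/q_B$. This proves the statement about overlaps, and also
$$\hat\sigma^2\to\lambda+\gamma+\gamma^{-1}+\lambda^{-1},\qquad\langle\hat a,a\rangle\langle\hat b,b\rangle\to\sqrt{q_Aq_B},\qquad\psi(\hat\sigma)\to\sqrt{\lambda q_Aq_B}. \tag{12}$$
In both cases $\|\psi(\hat\sigma)\hat b\otimes\hat a-\sqrt\lambda\,b\otimes a\|_F^2\to\mathcal L(\lambda)$ in probability.

*Step 4: the risks.* Let $D=\Sigma^{-1/2}(\hat\Phi-\Phi)\Sigma^{1/2}$. Capping singular values is a projection onto a convex set containing $\tilde\Phi$, and $\Sigma^{-1/2}\hat\Sigma^{1/2}=I+o_P(1)$. Hence $T\|D\|_F^2/(mn)\le\mathcal L(\lambda)+o_P(1)$. Because of the safeguard, $\|D\|\le C$ and $T\|D\|_F^2/(mn)\le C(1+\|\tilde S\|^2)$. The last bound is uniformly integrable, which proves the claim for Est.

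Write $\tilde x_t=\Sigma^{-1/2}x_t$. Then $\tilde x_T-\tilde\Phi^2\tilde x_{T-2}$ is independent of $D$ and has covariance $I+\tilde\Phi\tilde\Phi'$. Therefore
$$\mathbb E\|D\tilde x_T\|^2\le(1+\rho^2)\,\mathbb E\|D\|_F^2+C\rho^2r^2mn, \tag{13}$$
which proves the claim for For. ∎

### A.4 Proof of Theorem 2

The upper bounds follow from Theorem 1 and the monotonicity of $\mathcal L$. For the lower bounds take $\Sigma=I$, $r^2=\lambda/T$ and $\Phi\sim\Pi_r$. Since $\|\Phi\|\le9r$, this prior is eventually supported in $\Theta(\lambda)$.

We record two facts about the uniform law on $\{\|\bar A\|_F^2=m\}$, $m\ge2$. The event $\|\bar A\|\le3$ has probability bounded away from zero. The inner product $\xi$ of $\bar A$ with a fixed point of the same sphere has density at most
$$(1-\xi^2/m^2)_+^{(m^2-3)/2}\le C\exp\{-\xi^2/2-\xi^4/(4m^2)\}. \tag{14}$$

Let $I_t$ be the mutual information between $\Phi$ and $(X_1,\dots,X_t)$, and put
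$$f_t=\mathbb E\|x_{t+1}-\mathbb E(x_{t+1}\mid X_1,\dots,X_t)\|^2-mn .$$
By stationarity $f_t$ is nonincreasing, and $f_t\le Cr^2mn$. Comparing with Gaussian reference laws of identity covariance gives
$$I_1\le Cr^4mn,\qquad I_{t+1}-I_t\le f_t/2 . \tag{15}$$

Put $\varphi(s)=1-q_A(s)q_B(s)$. Theorem 1, applied at length $\lfloor s/r^2\rfloor$, gives $\limsup f_{\lfloor s/r^2\rfloor}/(r^2mn)\le\varphi(s)$ for every $s>0$.

Suppose that $f_{T+2}/(r^2mn)\le\varphi(\lambda)-\varepsilon$ along a subsequence. By monotonicity, the preceding bound then improves by $\varepsilon/2$ on an interval to the right of $\lambda$. By (15) and Fatou's lemma, there is $\delta>0$ such that, along the subsequence and for all large $s$,
$$\limsup\frac{2I_{\lfloor s/r^2\rfloor}}{mn}\le\int_0^s\varphi-\delta . \tag{16}$$

On the other hand, at length $\lfloor s/r^2\rfloor$ the event
$$\langle\hat a,a\rangle^2\ge q_A(s)-\varepsilon',\qquad\langle\hat b,b\rangle^2\ge q_B(s)-\varepsilon'$$
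holds whp, by Theorem 1. If $\Phi$ were independent of the data, (14) would bound its probability by
$$Cmn\,(1-q_A+\varepsilon')^{(m^2-3)/2}(1-q_B+\varepsilon')^{(n^2-3)/2}.$$
Apply the data processing inequality to this event and let $\varepsilon'\to0$. This gives
$$\liminf\frac{2I_{\lfloor s/r^2\rfloor}}{mn}\ge-\gamma\log(1-q_A)-\gamma^{-1}\log(1-q_B)=\int_0^s\varphi-\frac1s .$$
To check the last identity, note that both sides vanish at $s=1$, and that for $s>1$ both have derivative
$$\frac{\gamma s+1}{s(s+\gamma)}+\frac{s+\gamma}{s(\gamma s+1)} .$$

For large $s$ this contradicts (16). Hence $\liminf Tf_{T+2}/(mn)\ge\mathcal L(\lambda)$. As $f_T\ge f_{T+2}$, the lower bound for forecasting follows.

Finally, take any estimator based on $X_1,\dots,X_T$, cap its singular values at one, and apply it to $x_{T+2}$. Inequality (13) bounds $f_{T+2}$ by $(1+o(1))$ times its unnormalized risk, plus $o(r^2mn)$. This gives the lower bound for estimation. ∎

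### A.5 Proof of Theorem 3

Whp all of $\|Z_1\|,\dots,\|Z_{T+1}\|$ are at most $C$, and we work on this event.

*Step 1: visible dependence.* A polygon with four sides has two tree pairings. By (W2),
$$\|X_{h+1}X_1'\|_F^2=m^2n+(\mathrm{tr}B_h)^2\|A_h\|_F^2+O_P(n^2),$$
$$\langle X_{T+1},X_TX_{T-h}'X_{T+1-h}\rangle=(\mathrm{tr}B_h)^2\|A_h\|_F^2+(\mathrm{tr}A)^2\|B\|_F^2+O_P(n^2).$$
Together with the transposed versions, these give
$$\hat\eta^2=\eta^2+o_P(1),\qquad\langle X_{T+1},F_1\rangle/(mn)\ge\eta^2-o_P(1). \tag{17}$$
So whp $F_1$ is selected only if $\eta^2\ge\eta_0^2/4$, and $F_0$ only if $\eta\le\eta_0$. In Steps 2 to 4 assume $\eta\le\eta_0\le\eta_1$.

*Step 2: a rank-one expansion.* Define $\tilde W_w$ and $\tilde M$ like $W_w$ and $M$, but with neighboring pairs replaced by their true expectations. For $h=s-t\ne0$, the matrix $\mathbb EZ_sZ_t'=\sqrt{n/m}\,\tau(B_h)A_h$ has Frobenius norm at most $C\eta\sqrt n$, and so does $\mathbb EZ_s'Z_t$. Hence $\|W_w-\tilde W_w\|_F\le C_\ell\eta\sqrt n$. Since $\langle\mathcal G(\Psi),M\rangle=\sum_w\mathrm{vec}(W_{w+1})'\Psi\,\mathrm{vec}(W_w)$, every $\Psi$ feasible in (3) satisfies
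$$|\langle\mathcal G(\Psi),M-\tilde M\rangle|\le C_\ell K_0\eta . \tag{18}$$

Put $e_p=a$ for even $p$ and $e_p=b$ for odd $p$. Contracting the rung at position $j$ and summing over its label gives $\Omega_j=NR\,e_{j-1}\circ e_j$. We have the exact identity
$$\tilde M=\sum_{J=\{j_1<\dots<j_k\}\subseteq\{1,\dots,\ell\}}\Delta_{0,j_1-1}\,\Omega_{j_1}\,\Delta_{j_1,j_2-1}\cdots\Omega_{j_k}\,\Delta_{j_k,\ell}.$$
Indeed, a contraction set $\mu$ appears on the right with sign $(-1)^{|\mu|-|J|}$ for each subset $J$ of its rungs. These signs cancel unless $\mu$ has no rung.

Define
$$u_p=(NR)^{-p}\Delta_{0,p}e_p,\qquad v_q=(NR)^{-q}\Delta_{\ell-q,\ell}^*e_{\ell-q},\qquad u=\sum_{p<\ell}u_p,\qquad v=\sum_{q<\ell}v_q .$$
By Lemma 6(ii), whp $\|u_p\|_F,\|v_p\|_F\le\delta_p:=C(p+1)^{10}\vartheta^p$.

If $J$ is not an interval, its term contains a scalar $\langle e_i,\Delta_{i,j}e_j\rangle$ with $j>i$, and is $o_P(1)$ by Lemma 7. The interval $\{p+1,\dots,\ell-q\}$ contributes $(NR)^\ell u_p\circ v_q$. The empty set contributes $\Delta_{0,\ell}$. Therefore
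$$\|(NR)^{-\ell}\tilde M-u\circ v\|\le\delta_\ell+\sum_{p+q\ge\ell}\delta_p\delta_q+o_P(1). \tag{19}$$
The deterministic part of this bound tends to zero as $\ell\to\infty$.

By Lemma 7, $\langle u,a\rangle$ and $\langle v,b\rangle$ tend to one. So whp $3/4\le\|u\|_F\|v\|_F\le C_0:=(\sum_p\delta_p)^2$, and $C_0$ does not depend on $\ell$.

Each term of $u_p$ or $v_q$ is a bounded scalar times a product of bounded matrices and one copy of $a$ or $b$. As $\alpha_1,\beta_1\ge R_*$, we have $\|a\|,\|b\|\le C/\sqrt n$. Hence $\|u\|,\|v\|\le C_\ell/\sqrt n$. Let $\bar u,\bar v$ be $u,v$ scaled to Frobenius norm one. Then $\bar v\otimes\bar u$ is feasible in (3) once $K_0$ is large enough in terms of $\ell$.

*Step 3: the convex program.* Fix $\omega\in(0,1/4)$. Choose $\ell$ large, then $K_0$ as above, and then $\eta_0$ small. By (18) and (19), whp every feasible $\Psi$ satisfies
$$|\langle\mathcal G(\Psi),(NR)^{-\ell}M-u\circ v\rangle|\le\omega .$$
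Comparing $\check\Psi$ with $\bar v\otimes\bar u$ gives
$$Q\ge(NR)^\ell/2,\qquad\langle\mathcal G(\check\Psi),\bar u\circ\bar v\rangle\ge1-3\omega . \tag{20}$$

The nuclear unit ball is the convex hull of the maps $x\circ y$ with $x,y$ of unit norm. These satisfy $\|x\circ y-\bar u\circ\bar v\|_*\le2(1-\langle x\circ y,\bar u\circ\bar v\rangle)^{1/2}$. By Jensen's inequality,
$$\|\mathcal G(\check\Psi)-\bar u\circ\bar v\|_*\le2\sqrt{3\omega}. \tag{21}$$

Under white noise $\eta=0$ and $M=\Delta_{0,\ell}$. Lemma 6(i) then gives $Q\le C\ell^{10}N^{\ell/2}<(NR_*)^\ell/2$ whp, for large $\ell$. With (17) and (20), this proves the statements about the test.

*Step 4: correlation with the future.* We have $\langle X_{T+1},F_0\rangle/(mn)=\langle\mathcal G(\check\Psi),G_T\rangle$. Apply (W2) to $\langle u_p,G_Tv_q\rangle$, whose two insertions supply the factor $1/n$. For $p=q=0$ its value is $R+o_P(1)$.

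Otherwise, consider a tree pairing. It has at least two leaves, and these must be corners adjacent to the two letters of $G_T$, since all other neighboring pairs are forbidden. At most one corner lies between those two letters. So some leaf pairs $Z_{T+1}$ with an upper letter of a ladder, or $Z_T$ with a lower one. Its lag satisfies $1\le|h|\le N$.

If this leaf is a row vertex, it contributes $|\tau(A_h)|$, and its neighbor contributes at most $C\beta_h$ by Cauchy–Schwarz. The column case is symmetric. The tree therefore contributes at most $C_\ell\eta$. Thus $\langle u,G_Tv\rangle\ge R-C_\ell\eta_0-o_P(1)$, and (21) gives
$$\frac{\langle X_{T+1},F_0\rangle}{mn}\ge\frac{R_*-C_\ell\eta_0}{C_0}-C\sqrt\omega-o_P(1).$$
Taking $\omega$ small at the outset, and $\eta_0$ small at the end, makes this at least $R_*/(2C_0)$ whp.

*Step 5: the risk.* Let $F$ be the selected candidate. By Steps 1 and 4, $\langle X_{T+1},F\rangle\ge2c_1mn$ whp for a constant $c_1>0$. Also $\mathbb E\|F\|_F^4=O(m^2n^2)$, by the constraint in (3) and Gaussian moment bounds. Hence eventually $\mathbb E\langle X_{T+1},F\rangle\ge c_1mn$, and
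$$\mathbb E\|X_{T+1}-c_0F\|_F^2\le(1-2c_0c_1+C_\ell c_0^2)\,mn .$$
Choose $c_0$ small. ∎

### A.6 Proof of Theorem 4

All constants in this section are absolute. An *alternating word* $w(P_1,P_2)$ is a product of an even number of factors, alternately a positive power of $P_1$ or $P_1'$ and a positive power of $P_2$ or $P_2'$. There are at most $4^d$ such words of total degree $|w|=d$.

**Lemma 8.** *Let $\bar A_1,\bar A_2$ be independent and uniform on $\{\|\bar A\|_F^2=m\}$. Put $\xi=\langle\bar A_1,\bar A_2\rangle$ and $\mathcal O=\{\|\bar A_1\|,\|\bar A_2\|\le3\}$. There is $C_1$ such that every alternating word of even degree $d\ge4$ satisfies*
$$\mathbb E\big[\exp\{C_1^{-d}(\mathrm{tr}\,w(\bar A_1,\bar A_2))^2\}\,1_{\mathcal O}\mid\xi\big]\le2\exp(1+\xi^4/m^2).$$

*Proof.* On $\mathcal O$ we have $|\mathrm{tr}\,w|\le3^dm$, which settles the case $d>m$. Let $d\le m$.

Let $Y_1,Y_2$ have independent $N(0,1/m)$ entries. Let $O_1,O_2$ be their Gram–Schmidt orthogonalization in $\mathcal M_m$, scaled to norm $\sqrt m$. Then $\mathbb E\|O_i-Y_i\|_F\le C/\sqrt m$. Given $q=\xi/m$, the pair $(\bar A_1,\bar A_2)$ is distributed as $O^q=(O_1,qO_1+\sqrt{1-q^2}\,O_2)$. Define $Y^q$ in the same way.

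On $\mathcal O$ the function $\mathrm{tr}\,w$ is $C^d\sqrt m$-Lipschitz in Frobenius norm. Extend it to all pairs as a function $f$ with the same Lipschitz constant and $|f|\le3^dm$.

A 1-Lipschitz function $g$ of a Haar element of $SO(k)$ satisfies $\mathbb E\exp\{ck(g-\mathbb Eg)^2\}\le2$ (Meckes, 2019, Chapter 5). Apply this to the first two columns, with $k=m^2$, to obtain
$$\mathbb E\exp\{C^{-d}(f(O^q)-\mathbb Ef(O^q))^2\}\le2 .$$
It remains to show that $|\mathbb Ef(O^q)|\le C^d(1+mq^2)$.

By the Lipschitz bound, $|\mathbb Ef(O^q)-\mathbb Ef(Y^q)|\le C^d$. Also $\mathbb P(Y^q\notin\mathcal O)\le2e^{-m/2}$ and $\mathbb E\|Y_1\|^{2d}\le C^d$. Cauchy–Schwarz then gives $|\mathbb Ef(Y^q)-\mathbb E\,\mathrm{tr}\,w(Y^q)|\le C^d$.

By Wick's formula, $\mathbb E\,\mathrm{tr}\,w(Y^q)$ is a sum of terms $m^{V-d/2}q^j$ over gluings of one polygon, where $j$ counts the pairs that join the two different matrices. By (W3), the gluings that are not trees contribute at most $\sum_{0\le g\le d/2}C^dd\,(d/m)^g\le C^d$.

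In a tree, a leaf pairs two neighboring sides of which exactly one is transposed. They lie in consecutive factors of $w$, so they belong to different matrices. As $d\ge4$, there are two leaves on different edges, and $j\ge2$. Trees therefore contribute at most $C^dmq^2$. ∎

*Proof of Theorem 4.* For $\delta\in[0,1]$, append to the data the vector $y=\delta x_{T+1}+\sqrt{1-\delta^2}\,z$, with $z$ independent standard normal. Given $\Phi$, the covariance of $(x_1,\dots,x_T,y)$ is $I+J$. The diagonal blocks of $J$ vanish. Block $(s,t)$ with $s>t$ is $\Phi^{s-t}$, multiplied by $\delta$ if $s=T+1$. As $\|\Phi\|\le9R_0$, we may assume $\|J\|\le1/2$.

Let $\mathrm{LR}$ be the likelihood ratio of the mixture over $\Pi_R$ with respect to the standard Gaussian law $\mathbb P_0$. Gaussian integration gives
$$\mathbb E_0\mathrm{LR}^2=\mathbb E\det(I-J_1J_2)^{-1/2}=\mathbb E\exp\Big\{\sum_{k\ge1}\frac{\mathrm{tr}(J_1J_2)^k}{2k}\Big\},$$
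where $J_1,J_2$ come from independent draws $\Phi_i=R\bar B_i\otimes\bar A_i$.

Expand the traces as sums over closed sequences of times. Each sequence gives an alternating word of even degree, and it is determined by that word and its starting time. The words of degree two contribute exactly $\lambda'\xi\zeta$, where
$$\lambda'=\lambda+\delta^2R^2,\qquad\xi=\langle\bar A_1,\bar A_2\rangle,\qquad\zeta=\langle\bar B_1,\bar B_2\rangle .$$
Moreover $\mathrm{tr}\,w(\Phi_1,\Phi_2)=R^{|w|}\,\mathrm{tr}\,w(\bar A_1,\bar A_2)\,\mathrm{tr}\,w(\bar B_1,\bar B_2)$. By the arithmetic–geometric mean inequality, the exponent is at most $\Xi_A+\Xi_B$, where
$$\Xi_A=\frac{\lambda'}2\xi^2+(T+1)\sum_{|w|\ge4}R^{|w|}(\mathrm{tr}\,w(\bar A_1,\bar A_2))^2$$
and $\Xi_B$ is its independent analogue. The sum is over alternating words of even degree.

Since $(T+1)R^2\le3$, the weights $(T+1)(C_1R)^{|w|}$ sum to at most $CR^2$. This is at most $1/8$ if $R_0$ is small. Hölder's inequality with these weights, Lemma 8 and (14) give
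$$\mathbb Ee^{\Xi_A}\le C\int\exp\Big\{\frac{(\lambda'-1)\xi^2}2-\frac{\xi^4}{8m^2}\Big\}d\xi .$$
Conditioning on $\mathcal O$ has cost only a constant factor. For $s\ge0$ we have $s\xi^2/2\le s^2m^2+\xi^4/(16m^2)$. Consequently
$$\mathbb E_0\mathrm{LR}^2\le\frac C{1-\lambda'}\quad\text{if }\lambda'<1,\qquad\mathbb E_0\mathrm{LR}^2\le C\sqrt{mn}\quad\text{if }\lambda'\le1+\frac1{m+n}. \tag{22}$$

The Kullback–Leibler divergence $\mathrm{KL}$ of the mixture from $\mathbb P_0$ is at most $\log\mathbb E_0\mathrm{LR}^2$. By the Bretagnolle–Huber inequality, the error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$. Taking $\delta=0$ proves the statement about tests.

A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from the standard Gaussian law. Apply this to the conditional law of $y$. The chain rule gives
$$\frac{\delta^2}2\,\mathbb E\|\mathbb E(x_{T+1}\mid X_1,\dots,X_T)\|^2\le\mathrm{KL}\le\log\mathbb E_0\mathrm{LR}^2 .$$
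The Bayes risk of forecasting is $mn-\mathbb E\|\mathbb E(x_{T+1}\mid X_1,\dots,X_T)\|^2$. The two stated bounds follow from (22), with $\delta^2=(1-\lambda)/2$ when $\lambda<1$ and with $\delta^2=1/(m+n)$ in general. ∎
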